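# Prior-free distributed estimation of arrival rates in directed networks, via a Dilworth theorem for short paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a directed network of $N$ nodes, each of which counts Poisson arrivals and estimates its own rate. Empirical Bayes schemes for this task are usually justified by assuming independent, identically distributed rates. We let the rates be arbitrary in a bounded interval, with bounded sample sizes, and measure regret against the best common rule chosen with knowledge of all rates. Let $\alpha_t$ be the largest number of nodes none of which has heard from another by time $t$. On every time-varying network, the minimax regret at time $t$ is at least a constant times $\alpha_t/N$. If every link recurs in each window of $Q$ slots, this value is attained up to logarithmic factors at time $O(Qt\log^{24}N)$. The estimator knows the link graph and uses messages of unrestricted size. The dilation of time cannot be replaced by a constant. The upper bound rests on a graph theorem: every digraph with independence number $\alpha$ has a sequence of at least $(1-\varepsilon)N/\alpha$ nodes, each joined to all later ones by directed paths of length polynomial in $\varepsilon^{-1}\log N$. We also give a weaker upper bound for arbitrary link schedules and, for unbounded rates, an exact condition under which cooperation dominates the decentralized estimator.

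**Index Terms:** distributed estimation, Empirical Bayes, compound decisions, directed graphs, independence number.

## I. Introduction

Monitors placed across a traffic or sensor network observe different arrival rates, and many of them hold very few samples. No two monitors estimate the same quantity, so it is not obvious how much they can gain by communicating.

Coluccia and Notarstefano [1] address this question with a hierarchical model. The rates are independent draws from a Gamma law of known shape, and its scale is learned over a time-varying directed graph by distributed optimization or by push-sum. In that model every node is a fresh sample from one population. The rates of a spatial process, however, may be aligned with the network in any way. Then the nodes that a monitor has heard from need not be representative, however many they are.

Robbins' compound decision theory [2] removes the prior by comparing an estimator with the best common rule for the actual parameters. For centralized Poisson data, sharp Empirical Bayes rates and compound lower bounds are given in [3]. Sequential versions, in which each unit sees all earlier ones, go back to Hannan [4] and Samuel [5]. These works treat a complete graph or a total order.

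The closest network result known to us is that of Cesa-Bianchi, Cesari and Monteleoni [6] on cooperative online learning over undirected graphs. They obtain regret in terms of the independence number for random activations, and an upper bound in terms of the clique covering number for adversarial ones. Kearns, Roth and Ryu [7] show that depth controls the learning of a common label along an acyclic network. Neither result gives the prior-free regret of a general directed network.

The obstacle is combinatorial. Many mutually unaware nodes force a large regret, while a partition into few *chains*, in which each node has heard from all its predecessors, permits a small one. If hearing is transitive, Dilworth's theorem [8] says that the two numbers agree. Hearing within a deadline is not transitive. The Gallai–Roy and Gallai–Milgram theorems [9], [10] provide long paths in any digraph of small independence number, but information needs a long time to traverse a long path.

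This paper makes two main contributions. The first is an asymptotically exact version of Dilworth's bound for paths of polylogarithmic length, valid in every digraph (Theorem III.2). To our knowledge it is new. The second is the resulting characterization of minimax regret, for bounded rates and sample sizes, on every directed network with recurrent links (Theorem IV.1). It holds up to logarithmic factors in the regret and a polylogarithmic dilation of time, and we prove that some unbounded dilation is necessary. The results concern information rather than cost: the topology is known and message size is unrestricted.

Section II sets up the problem. Section III presents the estimator and the graph theorem, Section IV analyzes performance, and Section V gives examples. The longer proofs are in the Appendix.

## II. Monitoring network and prior-free estimation problem

Let $V=\{1,\dots,N\}$ with $N\ge2$. Node $i$ collects $n_i\in\{1,\dots,n_{\max}\}$ Poisson measurements of mean $\lambda_i$, and all measurements are independent. The sum $\sigma_i\sim\mathrm{Poisson}(n_i\lambda_i)$ is sufficient. The rates are deterministic and unknown, and they lie in $[0,h]$ except in Section IV-C. Constants $c,C>0$ depend only on $h$ and $n_{\max}$.

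At slot $t=0,1,\dots$ a set $E(t)$ of directed edges is active. Node $i$ *hears* node $k\ne i$ during $[s,t)$ if some path from $k$ to $i$ has its edges active at increasing slots in $\{s,\dots,t-1\}$. Let $D(s,t)$ be the digraph of these pairs $(k,i)$. A set of nodes is *independent* in a digraph if it spans no arc. We write $\alpha_t$ for the largest size of an independent set of $D(0,t)$.

An estimator is *available at time $t$* if each $\hat\lambda_i$ depends only on the data of $i$ and of the nodes it hears during $[0,t)$. It may also depend on $h$, the sample sizes and the graph sequence. Every distributed algorithm produces such an estimator, and every such estimator can be computed by flooding.

The benchmark and the minimax regret are

$$
\mathrm{MSE}^\star(\lambda)=\min_{\delta}\frac1N\sum_i\mathrm E\big(\delta(n_i,\sigma_i)-\lambda_i\big)^2,
$$

$$
R_t=\inf_{\hat\lambda}\ \sup_{\lambda\in[0,h]^N}\Big\{\frac1N\sum_i\mathrm E(\hat\lambda_i-\lambda_i)^2-\mathrm{MSE}^\star(\lambda)\Big\}.
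$$

The minimum is over all functions $\delta$, and the infimum is over estimators available at time $t$. The benchmark rules include the decentralized estimator $\sigma_i/n_i$, the Gamma rules $b(a+\sigma_i)/(1+n_ib)$ of [1], and the Bayes rule of every other prior. Upper bounds on $R_t$ therefore also bound the excess Bayes risk for i.i.d. rates with any law on $[0,h]$.

Our sharpest upper bound uses bounded intercommunication intervals, a classical model of asynchrony [11].

**Assumption II.1 (Recurrent links).** There is $Q\ge1$ such that every edge of the link graph $\bar G=(V,\bigcup_tE(t))$ is active in each window $\{sQ,\dots,(s+1)Q-1\}$.

Fixed graphs and periodic schedules satisfy this assumption. No connectivity is required.

## III. Distributed estimation along chains

### A. The chain estimator

A *chain at time $t$* is a sequence of distinct nodes, each of which hears all earlier ones during $[0,t)$. Given a partition of $V$ into chains, the following recursion is run on each chain separately. Every node can replay it from the data of its predecessors. Put $\kappa=1+n_{\max}h$.

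> **Algorithm 1 (Chain estimator)**
>
> **Initialization:** $\delta(\nu,y)=0$ and $J(\nu,y)=0$ for $1\le\nu\le n_{\max}$ and integers $y\ge0$.
>
> **For each node $i$, in chain order:**
> 1. Output $\hat\lambda_i=\delta(n_i,\sigma_i)$.
> 2. For each nonnegative $y\in\{\sigma_i-1,\sigma_i\}$, set $g=\delta(n_i,y)$ if $y=\sigma_i$, and $g=-(y+1)/n_i$ otherwise. Increase $J(n_i,y)$ by one. Replace $\delta(n_i,y)$ by the projection of $\delta(n_i,y)-\kappa g/J(n_i,y)$ onto $[0,h]$.

**Proposition III.1.** *Let $0<x\le1$. If $V$ can be partitioned into at most $xN$ chains at time $t$, then Algorithm 1 gives*

$$R_t\le Cx\ln^4(e/x).$$

The proof is in Appendix A. It combines Robbins' Poisson identity with the step-size analysis of Hazan, Agarwal and Kale [12].

### B. Existence of long chains

An *$H$-chain* in a digraph is a sequence of distinct nodes $v_1,\dots,v_k$ such that, whenever $a<b$, there is a directed path from $v_a$ to $v_b$ with at most $H$ arcs.

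**Theorem III.2 (Dilworth's bound for short paths).** *Let $D$ be a digraph with $N\ge2$ nodes and independence number $\alpha$, and let $0<\varepsilon<1$. Put $M=\lceil200\,\varepsilon^{-1}\ln N\rceil$. Then $D$ contains a $12M^{24}$-chain with at least $(1-\varepsilon)N/\alpha$ nodes.*

The proof is in Appendix B. It builds the chain one scale at a time, and loses only a factor $1+O(1/M)$ at each scale.

**Remark III.3.** The length $N/\alpha$ is best possible, as a disjoint union of $\alpha$ equal cliques shows. The hop bound must also grow with $N$. By [13], there are graphs of girth greater than $3H$ with $N/\alpha$ arbitrarily large. In an acyclic orientation of such a graph, distances add along any $H$-chain, so the chain has at most $H+1$ nodes.

We turn long chains into partitions greedily. Suppose that every set of $s$ nodes contains a chain with at least $f(s)$ nodes, where $f$ is positive and nondecreasing. Remove such chains one at a time, and charge each chain equally to its nodes. This gives a partition with

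$$\text{number of chains}\le\sum_{s=1}^N\frac1{f(s)}.\tag{1}$$

## IV. Performance analysis

### A. Minimax regret

Put $H_N=12\lceil400\ln N\rceil^{24}$.

**Theorem IV.1.** *Let $t\ge1$.*

*(i) For every graph sequence, $R_t\ge c\,\alpha_t/N$.*

*(ii) Under Assumption II.1, for every $T\ge QH_Nt$,*

$$R_T\le C\,\frac{\alpha_t}{N}\,\ln^5\frac{eN}{\alpha_t}.$$

*Proof.* Part (i) is proved in Appendix C. For (ii), let $D$ join $k$ to $i$ when $\bar G$ has a path of at most $t$ edges from $k$ to $i$. Since $D$ contains $D(0,t)$, its independence number is at most $\alpha_t$. By Assumption II.1, every $H_N$-chain of $D$ is a chain at time $T$.

Apply Theorem III.2 with $\varepsilon=1/2$ to the induced subgraphs of $D$. Then (1) holds with $f(s)=\max\{1,s/(2\alpha_t)\}$, and it gives at most $2\alpha_t\ln(eN/\alpha_t)$ chains. Proposition III.1 completes the proof. ∎

The partition in (ii) depends only on $\bar G$ and $t$. Some logarithmic factor in the regret is unavoidable: on the complete graph with all $n_i=1$, the regret is at least of order $N^{-1}(\ln N/\ln\ln N)^2$ [3].

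Without Assumption II.1 we have a weaker bound.

**Theorem IV.2.** *Consider any graph sequence and integers $k,t\ge1$. Suppose that $D((r-1)t,rt)$ has independence number at most $\bar\alpha$ for $r=1,\dots,k$. Then $R_{kt}\le Cx\ln^4(e/x)$, where*

$$x=\min\{1,\ 1/k+2\sqrt{\bar\alpha/N}\}.$$

*Proof.* Fix a set $S_0$ of $s$ nodes. For $1\le r\le k$, let $S_r$ consist of the nodes of $S_{r-1}$ that end a chain at time $rt$ made of $r+1$ nodes of $S_0$. Fix one such chain for each of them.

Consider an arc $(u,v)$ of $D((r-1)t,rt)$ inside $S_{r-1}\setminus S_r$. Node $v$ must belong to the chain fixed for $u$ at stage $r-1$, since otherwise it could be appended to that chain. The subgraph induced on $S_{r-1}\setminus S_r$ thus has out-degrees at most $r-1$. It is therefore $(2r-1)$-colorable and has at most $(2r-1)\bar\alpha$ nodes.

Summing over $r$, we see that $S_j$ is nonempty whenever $j\le k$ and $j^2\bar\alpha<s$. Hence (1) holds with $f(s)=\min\{k,\sqrt{s/\bar\alpha}\}$ and gives at most $N/k+2\sqrt{\bar\alpha N}$ chains. Now apply Proposition III.1. ∎

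On arbitrary schedules, then, vanishing regret at time $t$ requires $\alpha_t=o(N)$. Conversely, any growing number of consecutive windows with independence numbers uniformly $o(N)$ gives vanishing regret.

### B. Necessity of a time dilation

**Theorem IV.3.** *For every integer $t\ge1$ and every $\varepsilon\in(0,1)$, there is a fixed directed network, with all $n_i=1$, such that*

$$\alpha_1\le\varepsilon N\qquad\text{and}\qquad R_t\ge\frac{h^2e^{-2h}}{20\pi t}.$$

The proof is in Appendix D. The theorem shows that no constant can replace $H_N$ in Theorem IV.1, whatever estimator is used. It also shows that the term $1/k$ in Theorem IV.2 cannot be improved by more than logarithmic factors.

### C. Uniform improvement on the decentralized estimator

Let the rates now range over $[0,\infty)^N$. An estimator *dominates* another if its total mean square error is never larger and is sometimes smaller. We use Peng's theorem [14], [15]: a vector of $p$ independent Poisson variables is an admissible estimator of its positive means under total squared error if and only if $p\le2$.

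**Proposition IV.4.** *For any graph sequence, some estimator available at time $t$ dominates $(\sigma_i/n_i)_{i\in V}$ if and only if there are three nodes that all hear one another during $[0,t)$.*

The proof is in Appendix E. Thus exact domination needs mutual knowledge, whereas one-way knowledge suffices for small regret.

## V. Examples

*Tori.* Consider a torus of fixed dimension $p$ and side $L$, with one-way links $x\to x+e_j$, and let $1\le t\le L/2$. Choose $\lfloor L/(t+1)\rfloor$ residues modulo $L$ at cyclic distance greater than $t$ from one another. The nodes whose coordinate sum is one of these residues form an independent set of $D(0,t)$. Segments of at most $t+1$ nodes along one axis are chains. Theorem IV.1(i) and Proposition III.1 give

$$R_t=t^{-1}\quad\text{up to factors polylogarithmic in }t,$$

in every dimension. With two-way links, small cubes are chains and a grid of spacing $t+1$ is independent, so the rate becomes $t^{-p}$. In both networks each node has heard from order $t^p$ others. Counting the nodes heard therefore does not predict the prior-free regret.

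*A relay loop.* Let $N-L\ge N/2$ sensors transmit to the first node of a directed path of $L$ relays, and let the last relay broadcast back to the sensors. The network is strongly connected, yet $\alpha_t\ge N/2$ for all $t\le L$. At time $L+1$ every node has heard from every other. The regret drops from a constant to $O(N^{-1}\ln^4N)$ in one slot.

## VI. Conclusions

For bounded rates and sample sizes on directed networks with recurrent links, the fraction of mutually unaware nodes determines the prior-free regret, up to logarithms and a polylogarithmic dilation of time. The graph theorem behind this result does not involve the Poisson model, and it can be combined with any sequential low-regret procedure.

The exponent 24 is not optimized, and it makes Theorem IV.1(ii) an asymptotic statement. We have not determined the smallest possible dilation, nor whether part (ii) extends to arbitrary schedules. Attaining the bound with short messages, or without knowing the topology, also remains open.

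## Appendix

### A. Proof of Proposition III.1

Let $\delta^\star$ be an optimal benchmark rule, which we may take with values in $[0,h]$. Write $f_i(y)=\Pr(\sigma_i=y)$. The table used by node $i$ is independent of $\sigma_i$.

Fix a chain, a pair $(\nu,y)$ and a node $i$ of the chain with $n_i=\nu$. Let $\delta$ be the entry $(\nu,y)$ before the update of $i$, and put $u=\delta-\delta^\star(\nu,y)$. Given the earlier data, the contribution of this entry to the regret of $i$ is

$$f_i(y)\big[2(\delta-\lambda_i)u-u^2\big].\tag{2}$$

Let $I$ indicate that $i$ updates the entry. Since $(y+1)f_i(y+1)=\nu\lambda_if_i(y)$, we have, conditionally on the earlier data,

$$\mathrm E[Ig]=f_i(y)(\delta-\lambda_i),\qquad \mathrm E[I]\le\kappa f_i(y).$$

So (2) is at most $\mathrm E[I(2gu-u^2/\kappa)]$.

Let $g_j,u_j$ be the values at the $j$th update of the entry. Projection gives $u_{j+1}^2\le(u_j-\kappa g_j/j)^2$, that is,

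$$2g_ju_j-\frac{u_j^2}{\kappa}\le\frac{(j-1)u_j^2-ju_{j+1}^2}{\kappa}+\frac{\kappa g_j^2}{j}.$$

The first term on the right telescopes to a nonpositive sum, and $|g_j|\le h+y+1$. Hence the entry contributes at most $2\kappa(h+y+1)^2\,\mathrm E\ln(1+J)$ on this chain, where $J$ is its final counter.

Since $\Pr(\sigma_i\ge y)\le\kappa^y/y!\le e^{e\kappa-y}$, the expected counters of the entry sum over all chains to at most $Ne^{e\kappa-y}$. Apply Jensen's inequality, and use that $x\ln(1+a/x)$ increases in $x$. The regret is at most

$$2\kappa n_{\max}\,x\sum_{y\ge0}(h+y+1)^2\ln\big(1+e^{e\kappa-y}/x\big).$$

Splitting the sum at $y=e\kappa+\ln(1/x)$ bounds it by $C\ln^4(e/x)$. ∎

### B. Proof of Theorem III.2

Note that $M\ge100$ and $\ln N\le\varepsilon M/200$. Set

$$\eta=M^{-1},\quad\tau=M^{-4},\quad\gamma=M^{-7},\quad\beta=M^{-8},\quad K=M^{10},\quad d=2M^{11}.$$

Then $(1+\eta)^{M^2}>N$. For a node set $S$, let $\alpha(S)$ be the independence number of the subgraph it induces. Let $\mathrm{dist}$ denote directed distance in $D$.

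The proof uses two classical tools: ball growing, in its undirected [16] and directed [17] forms, and coloring by a potential modulo a period, as in Minty's theorem [18].

We first assume that $D$ is acyclic with at most $N$ nodes, and we fix a topological order. Define relations $\mathcal R_j$ recursively. Let $\mathcal R_0$ be the arc set. Put $(w,x)\in\mathcal R_{j+1}$ if both of the following hold:

- $\mathrm{dist}(w,x)\le d$;
- some walk from $w$ to $x$ consists of exactly $K$ steps in $\mathcal R_j$, called *red*, and at most $d$ arcs of $D$, called *blue*, in any order.

Every pair in $\mathcal R_j$ goes strictly forward in the order and has distance at most $d$.

**Lemma B.1.** *Let $r_j=1+j(K+1)d$. To each $(w,x)\in\mathcal R_j$ one can attach a set of $K^j$ nodes in the order interval $[w,x)$ that forms a $2r_j$-chain in the topological order. Each of its nodes $v$ satisfies $\mathrm{dist}(w,v)\le r_j$ and $\mathrm{dist}(v,x)\le r_j$.*

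*Proof.* For $j=0$, take $\{w\}$. For a pair in $\mathcal R_{j+1}$, take the union of the sets attached to the $K$ red steps of its walk. These sets lie in disjoint order intervals. The distance from any node of the walk to any later one is at most $(K+1)d$, so the bounds follow from the triangle inequality. ∎

**Lemma B.2.** *Let $q_j=(e^{20\eta}K)^j$. If $S$ contains no pair of $\mathcal R_j$, then $|S|\le q_j\,\alpha(S)$.*

*Proof.* For $j=0$, the set $S$ is independent. Assume the claim for $j$, and let $S$ contain no pair of $\mathcal R_{j+1}$.

Let $w,x\in S$ and $0\le r\le d$. If $\mathrm{dist}(w,x)\le r$, let $\ell_r(w,x)$ be the largest $k\le K$ such that some walk from $w$ to $x$ has exactly $k$ red steps and at most $r$ blue steps. The value $k=0$ is always admissible, and the assumption on $S$ gives $\ell_r(w,x)<K$. Define a vector indexed by $w\in S$:

$$\mu_x^r(w)=\begin{cases}e^{\beta\ell_r(w,x)}&\text{if }\mathrm{dist}(w,x)\le r,\\0&\text{otherwise.}\end{cases}$$

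Write $\|\cdot\|$ for the $\ell^1$ norm. For $x,y\in S$ we have three properties.

- **(P1)** For $r<d$, $\mu_x^r\le\mu_x^{r+1}$ entrywise. If $(y,x)$ is an arc, then also $\mu_y^r\le\mu_x^{r+1}$.
- **(P2)** If $(y,x)\in\mathcal R_j$ and $\mu_x^r(w)>0$, then $\mu_x^r(w)\ge e^\beta\mu_y^r(w)$.
- **(P3)** $0\le\ln\|\mu_x^r\|\le\ln N+\beta K\le M+M^2$.

Properties (P1) and (P2) follow by appending a blue or a red step. Appending a red step is allowed because $\ell_r(w,y)<K$. The lower bound in (P3) holds because $\mu_x^r(x)=1$.

*Step 1: a stable radius.* By (P1) and (P3), each $x$ satisfies $\|\mu_x^{r+1}\|>e^\beta\|\mu_x^r\|$ for at most $(M+M^2)/\beta\le\eta d$ values of $r<d$. Fix an $r$ for which at most $\eta|S|$ nodes satisfy this inequality, and discard those nodes.

Divide the remaining nodes into *classes* according to $\lfloor\gamma^{-1}\ln\|\mu_x^r\|\rfloor$. There are at most $(1+2\eta)M^9$ classes.

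Fix a class, and choose $z$ so that $z\le\|\mu_x^r\|<ze^\gamma$ on it. Put $p_x=\mu_x^r/z$. If $(y,x)$ is an arc inside the class, then by (P1) the vector $\mu_x^{r+1}/z$ dominates both $p_x$ and $p_y$. Hence

$$\|p_x-p_y\|\le e^\gamma(e^\beta-1)+(e^{\gamma+\beta}-1)\le\gamma+4\beta=:W.\tag{3}$$

*Step 2: clusters.* Ignore directions inside the class. Pick a node, and grow a ball around it until the next layer has at most $\eta$ times as many nodes as the ball. This happens at a radius below $M^2$. Call the ball a *cluster*, discard that layer, and repeat on the rest of the class.

No arc joins two clusters of the class, and the clusters cover at least a fraction $1/(1+\eta)$ of it. By (3), every node $x$ in a cluster with center $o$ satisfies

$$\|p_x-p_o\|\le M^2W\le2M^{-5}=:\theta.\tag{4}$$

*Step 3: a potential on each cluster.* Let $\Pi_w$ be the projection onto the interval

$$I_w=[(1-\tau)p_o(w),\ (1+\tau)p_o(w)].$$

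For $x$ in the cluster, put

$$\psi(x)=\sum_{w\in S}\Pi_w\big(p_x(w)\big).$$

Projections are 1-Lipschitz, so (3) gives

$$|\psi(x)-\psi(y)|\le W\quad\text{for every arc }(y,x)\text{ in the cluster}.\tag{5}$$

Now let $(y,x)\in\mathcal R_j$ lie in the cluster. We bound the terms of $\psi(x)-\psi(y)$ in three groups.

- Suppose that $p_x(w)$ and $p_y(w)$ both lie in $I_w$. By (P2), the term is at least $\beta(1-\tau)p_o(w)$. By (4), the indices outside this group have $p_o$-mass at most $2\theta/\tau=4\eta$. So this group has $p_o$-mass at least $1-4\eta$.
- Any other index with $p_x(w)>0$ gives a nonnegative term, by (P2) and the monotonicity of $\Pi_w$.
- An index with $p_x(w)=0$ gives a term of at least $-2\tau p_o(w)$. By (4), these indices have $p_o$-mass at most $\theta$. Their total contribution is at least $-2\tau\theta=-4\eta\beta$.

Consequently,

$$\psi(x)-\psi(y)\ge(1-9\eta)\beta=:\xi\quad\text{for every }(y,x)\in\mathcal R_j\text{ in the cluster}.\tag{6}$$

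*Step 4: strips.* Given a shift $s$, define the *strips* of the cluster as

$$\{x:\ \psi(x)-s-m(W+\xi)\in[0,\xi)\},\qquad m\in\mathbb Z.$$

Averaging over $s$ gives a shift for which the strips cover at least a fraction $\xi/(W+\xi)$ of the cluster. Choose such a shift for each cluster.

By (6), no strip contains a pair of $\mathcal R_j$, so each strip $B$ satisfies $|B|\le q_j\alpha(B)$. By (5) and Step 2, no arc joins two different strips of the same class. Their independence numbers therefore add up to at most $\alpha(S)$. It follows that each class has at most

$$(1+\eta)\,\frac{W+\xi}{\xi}\,q_j\,\alpha(S)$$

nodes. Since $(W+\xi)/\xi\le M(1+5\eta)/(1-9\eta)$, summing over the classes gives

$$|S|\le\frac{(1+2\eta)(1+\eta)(1+5\eta)}{(1-\eta)(1-9\eta)}\,M^{10}q_j\,\alpha(S)\le e^{20\eta}Kq_j\,\alpha(S).$$

This completes the induction. ∎

**The acyclic case.** Let $\rho\le N$ be the number of nodes divided by the independence number. Take the largest $j$ with $q_j\le\eta\rho$, or $j=0$ if there is none. Then $j\le\ln N$ and $\rho/q_j\le2MK$.

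As in the Gallai–Roy theorem, color each node by the length of the longest $\mathcal R_j$-path ending at it. No color class contains a pair of $\mathcal R_j$, so Lemma B.2 shows that at least $\rho/q_j$ colors occur. Hence there is an $\mathcal R_j$-path with exactly $k=\lceil\rho/q_j\rceil-1$ steps.

Take the sets attached to these steps by Lemma B.1, together with the last node of the path. They form a chain with $kK^j+1$ nodes and hop bound

$$2r_j+2MKd\le6M^{22}.$$

If $j=0$, the chain has at least $\rho$ nodes. Otherwise $k\ge(1-\eta)\rho/q_j$, and the number of nodes is at least

$$(1-\eta)e^{-20\eta j}\rho\ge(1-\varepsilon/2)\rho.$$

**The general case.** Suppose that a strong component $U$ of the current graph contains nodes $u,v$ whose distance within $U$ exceeds $2M^2$. Within $U$, the out-ball of $u$ and the in-ball of $v$ of radius $M^2$ are disjoint. One of them has at most $|U|/2$ nodes.

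On that side there is a ball of radius less than $M^2$ whose next layer has at most $\eta$ times as many nodes as the ball. Delete that layer, which is nonempty, and charge it equally to the nodes of the ball. Each of those nodes now lies in a strong component of size at most $|U|/2$.

Repeat until no such pair $u,v$ remains. Each node is charged at most $\log_2N$ times, so at most $\eta N\log_2N\le\varepsilon N/2$ nodes are deleted.

On the surviving nodes, keep the arcs between different strong components, and replace each component by a transitive tournament. The resulting digraph $D'$ is acyclic. Its independent sets are independent in $D$, and the ends of each of its arcs are at distance at most $2M^2$ in $D$. The acyclic case applied to $D'$ yields a $12M^{24}$-chain of $D$ with at least $(1-\varepsilon/2)^2N/\alpha\ge(1-\varepsilon)N/\alpha$ nodes. ∎

### C. Proof of Theorem IV.1(i)

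Let $A$ be an independent set of $D(0,t)$ with $|A|=\alpha_t$. Put

$$\omega=(h/2)e^{-n_{\max}h},\qquad p=\omega/72<1/4.$$

Let $\Lambda$ equal $0$, $h/2$ or $h$ with probabilities $1-2p$, $p$ and $p$. Set $\lambda_i=\Lambda$ on $A$ and $\lambda_i=0$ elsewhere.

The benchmark may use the rule that outputs $0$ on a zero count and $\Lambda$ otherwise. This rule has no loss outside $A$, and its average loss at $i\in A$ is $\mathrm E[\Lambda^2e^{-n_i\Lambda}]$.

A node $i\in A$ hears only from nodes of rate zero, so its Bayes estimate depends only on $\sigma_i$. The event $\sigma_i=0$ contributes to its Bayes risk

$$\mathrm E[\Lambda^2e^{-n_i\Lambda}]-\frac{(\mathrm E[\Lambda e^{-n_i\Lambda}])^2}{\mathrm E[e^{-n_i\Lambda}]}\ge\mathrm E[\Lambda^2e^{-n_i\Lambda}]-\frac92p^2h^2.$$

Each of the two positive values of $\Lambda$ occurs together with $\sigma_i=1$ with probability at least $p\omega$. The event $\sigma_i=1$ therefore contributes at least $p\omega h^2/8$.

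Every node of $A$ thus exceeds the benchmark rule by at least $p\omega h^2/16$ on average. Since the worst case is at least the average,

$$R_t\ge\frac{p\omega h^2}{16}\cdot\frac{\alpha_t}{N}.\qquad∎$$

### D. Proof of Theorem IV.3

Put $m=2t+1$ and $\rho=1-1/(2t)$, so that $\rho^t\ge1/2$. Let $V=\mathbb Z_m^k$. We let $k\to\infty$ with $t$ and $\varepsilon$ fixed.

*The graph.* Obtain $x'$ from $x$ by independently keeping each coordinate with probability $\rho$ and otherwise resampling it uniformly. Reverse hypercontractivity [19, Corollary 1.9 and Theorem 1.14] gives the following bound. If $x$ is uniform and $A,B\subseteq V$ have density at least $\varepsilon$, then

$$\Pr(x\in A,\ x'\in B)\ge p:=\varepsilon^{2/(1-\sqrt\rho)}.$$

Let $P(x,\cdot)$ be the law of $x'-(1,\dots,1)$, and note that $\max_{x,y}P(x,y)\to0$. Each node $x$ draws $\Delta=\lceil2/p\rceil$ in-neighbors independently from $P(x,\cdot)$. Loops are dropped.

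For large $k$, every set $A$ of density at least $\varepsilon$ satisfies $\sum_{x\in A}P(x,A\setminus\{x\})\ge pN/2$. It is then independent with probability at most $e^{-\Delta pN/2}\le e^{-N}$. By a union bound, $\alpha_1\le\varepsilon N$ with probability tending to one.

*The rates.* We use a Gaussian field in the spirit of Lovász's orthonormal representations [20]. Define $\varphi$ on $\mathbb Z_m$ by

$$\varphi(\pm s)=-\rho^{-s}\quad(1\le s\le t),\qquad\varphi(0)=v:=2\sum_{s=1}^t\rho^{-s}\le4t.$$

The matrix $(\varphi(a-b))_{a,b}$ is a weighted graph Laplacian, so it is positive semidefinite with zero row sums. Let $Y$ be a centered Gaussian field with

$$\mathrm{Cov}(Y_x,Y_y)=\frac1k\sum_{j=1}^k\varphi(x_j-y_j).$$

Let $U$ be an independent standard normal variable. Put $Z_x=U+Y_x$ and $\lambda_x=h\,\mathbf 1\{Z_x>0\}$.

Suppose that $y\sim P^s(x,\cdot)$ with $1\le s\le t$. The differences $x_j-y_j$ are independent. Each equals $s$ with probability $\rho^s$ and is otherwise uniform. Hence $\varphi(x_j-y_j)$ has mean $-1$, and Chebyshev's inequality gives $|\mathrm{Cov}(Z_x,Z_y)|\le k^{-1/3}$ with probability tending to one.

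Exploring the in-neighbors of $x$ to depth $t$ involves at most $(t+1)\Delta^t$ nodes. The exploration agrees with a branching walk of kernel $P$ until a node repeats, and a repetition has probability $o(1)$. We can therefore fix a graph with $\alpha_1\le\varepsilon N$ in which all but $o(N)$ nodes $x$ satisfy the covariance bound for every node $y$ that they hear by time $t$.

*The regret.* Let $B(q)$ be the Bayes risk of estimating, from one count, a rate that equals $h$ with probability $q$ and $0$ otherwise. With $a=e^{-h}$,

$$B(q)=\frac{h^2a\,q(1-q)}{1-q+qa},\qquad B''(q)=-\frac{2h^2a^2}{(1-q+qa)^3}\le-2h^2a^2.$$

In bounded dimension, Gaussian orthant probabilities are uniformly continuous on the compact set of covariance matrices with diagonal $1+v$. So, for each of the nodes $x$ above, the joint law of $\lambda_x$ and the rates it hears from is within $o(1)$ in total variation of a law in which $\lambda_x$ is independent of the others. Estimates may be projected onto $[0,h]$. Hence every estimator available at time $t$ has average risk at least $B(1/2)-o(1)$.

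Given $U$, each rate equals $h$ with probability $q(U)=\Phi(U/\sqrt v)$, where $\Phi$ is the standard normal distribution function. The benchmark does at least as well as the Bayes rule for $q(U)$. Therefore

$$\mathrm E\,\mathrm{MSE}^\star\le\mathrm E\,B(q(U))\le B(1/2)-h^2a^2\,\mathrm{Var}\,q(U).$$

Finally,

$$\mathrm{Var}\,q(U)=\frac1{2\pi}\arcsin\frac1{1+v}\ge\frac1{10\pi t}.$$

Taking $k$ large proves the theorem. ∎

### E. Proof of Proposition IV.4

By sufficiency and convexity, we may write $\hat\lambda_i=\sigma_i/n_i+n_ig_i(\sigma)$. Its total risk exceeds that of the decentralized estimator by

$$\sum_i\mathrm E\big[2g_i(\sigma_i-n_i\lambda_i)+n_i^2g_i^2\big].\tag{7}$$

Suppose that three nodes hear one another. Let $\sigma+\tilde g$ dominate the counts of these three nodes, as in Peng's theorem. By Fatou's lemma, the risk inequality extends to zero rates. Taking $g=\tilde g/n_{\max}^2$ on these nodes and $g=0$ elsewhere makes (7) nonpositive everywhere and negative somewhere.

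Conversely, suppose that $g\not\equiv0$ and that (7) is never positive. Choose a minimal set $S$ such that some $g_i$ with $i\in S$ is nonzero at a count vector supported in $S$. Let $A\subseteq S$ be the set of all such $i$.

Each $i\in A$ hears every other node $k\in S$, since otherwise $S\setminus\{k\}$ would also qualify. It remains to show that $|A|\ge3$.

Set the rates outside $S$ to zero, so that the corresponding terms of (7) are nonnegative. Fix positive rates on $S\setminus A$, and let $\bar g_i$ be the average of $g_i$ over the counts in $S\setminus A$. For all positive rates on $A$, the bound on (7) and Jensen's inequality give

$$\sum_{i\in A}\mathrm E\Big[\bar g_i(\sigma_i-n_i\lambda_i)+\frac{\bar g_i^2}4\Big]\le-\frac14\sum_{i\in A}\mathrm E\,g_i^2<0.$$

Thus $\sigma_A+\bar g/2$ dominates $\sigma_A$, and Peng's theorem gives $|A|\ge3$. ∎
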